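# Line Search Memory and Nonsmoothness in the Spectral Projected Gradient Method, with an Application to Minimax Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Spectral Projected Gradient method (`SPG`) has been used on augmented Lagrangian subproblems of a minimax localization problem, although these subproblems are not differentiable. We show that its success depends on the memory $M$ of the nonmonotone line search. For convex, and more generally lower-$C^1$, functions, every limit point of a bounded infinite run that backtracks along the projection arc is stationary up to $O(M^{-1/2})$ times the diameter of the subdifferential. Without constraints, and for a small Armijo parameter, we obtain the best possible bound.

For localization with disjoint polygons, a penalty parameter $\rho$ above an explicit bound and the usual line search constants, the memory needed is exactly ten. If $M\ge10$, all limit points are global minimizers, provided that backtracking follows the projection arc or uses a spectral parameter at most $1/\rho$. If $M\le9$, admissible backtracking factors can lead from an open set of starting points to points arbitrarily far from optimal. With six overlapping polygons, $M=50$ can fail as well.

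**Key Words:** Projected gradients, nonmonotone line search, nonsmooth optimization, augmented Lagrangian methods, slack variables, localization problems.

## 1 Introduction

In Ref. 1, Diniz-Ehrhardt, Gomes-Ruggiero, Martínez and Santos proposed `ALSPG`, an augmented Lagrangian algorithm whose subproblems are handed to the `SPG` method of Ref. 2. One of their two test families is the localization problem: given compact convex polygons $K_1,\dots,K_N$, find the point $P\in\mathbb R^2$ whose largest distance to them is smallest. With slack variables, it reads

$$\text{Minimize } z\ \text{ subject to }\ h_i(x)\equiv\|P-P_i\|+\theta_i-z=0,\quad P_i\in K_i,\quad \theta_i\ge0. \tag{1}$$

Each outer iteration applies `SPG`, under the constraints $P_i\in K_i$ and $\theta_i\ge0$, to

$$F(x)=z+\langle\lambda,h(x)\rangle+\frac\rho2\|h(x)\|^2. \tag{2}$$

The convergence theorems of Refs. 1 and 2 need continuous gradients, but (2) has kinks at $P=P_i$. These kinks can attract the iterates, because the negative gradient pulls $P_i$ towards $P$ whenever $\lambda_i+\rho h_i>0$. So we ask whether `SPG` actually solves the subproblems on which it was tested.

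The answer depends on a parameter that does not affect global convergence in the smooth case. This is the number $M$ of function values remembered by the line search of Grippo, Lampariello and Lucidi (Ref. 3). We prove three results.

- For lower-$C^1$ functions, limit points of bounded infinite runs that backtrack along the projection arc are $O(M^{-1/2})$-stationary (Theorem 3.1). On convex problems with a sharp minimum, such runs converge to the optimal value once $M$ exceeds a finite threshold.
- In (2), the slack variables keep the strength of a kink proportional to the slope along it, so a single value of $M$ works for all instances with disjoint polygons and $\rho$ large enough. With Armijo parameter $10^{-4}$ and reduction factors in $[0.1,0.9]$, $M\ge10$ suffices (Theorem 4.1).
- In the worst case over admissible reduction factors, the number ten cannot be lowered. For small Armijo parameters, neither can the unconstrained bound (Section 5).

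The second result covers the variant `SPG1` of Ref. 2 with any safeguards. It covers `SPG2`, the variant used in Ref. 1, when the iterations that backtrack have spectral parameter at most $1/\rho$. The safeguards of Ref. 1 do not enforce this condition, but a small change does. The negative results need no such change.

It is classical that gradient methods with monotone line searches can stall at a kink (Ref. 4). Asl and Overton (Ref. 5) analyse this for Armijo–Wolfe searches on functions like $a|x_1|+x_2$, and our examples are modelled on theirs. The positive results known to us for nonmonotone searches on nonsmooth functions are of two kinds. Some relax the acceptance test by a prescribed sequence of tolerances (Refs. 6, 7). Others treat upper-$C^2$ functions, whose kinks are concave (Refs. 8, 9). We know of no earlier stationarity guarantee at convex kinks for the unrelaxed test of Ref. 3. The mechanism resembles Goffin's analysis of slowly decreasing geometric steps (Ref. 10), with the memory replacing the step schedule.

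Section 2 states the method and the inequality through which the memory acts. Section 3 treats general nonsmooth problems and Section 4 the localization problem. Section 5 constructs the failures, and Section 6 contains final remarks.

## 2 The SPG method

Consider the problem

$$\text{Minimize } F(x)\ \text{ subject to }\ x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is closed and convex and $F$ is locally Lipschitz on $\mathbb R^n$. Let $\Pi$ be the projection on $\Omega$ and $\partial F$ the Clarke subdifferential (Ref. 11). The parameters are an integer $M\ge1$ and numbers $\alpha\in(0,1/2)$, $0<\beta<\beta'<1$ and $0<\sigma_{min}\le\sigma_{max}$. Given $x^k\in\Omega$, an iteration proceeds as follows.

**Algorithm SPG.**

**Step 1.** Choose $g^k\in\partial F(x^k)$. Stop if $r_k=\|\Pi(x^k-g^k)-x^k\|$ is zero. Otherwise choose $\sigma_k\in[\sigma_{min},\sigma_{max}]$ and define, for $0\le\tau\le\sigma_k$,

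$$x^k(\tau)=\begin{cases}\Pi(x^k-\tau g^k)&\text{in SPG1},\\[2pt] x^k+\dfrac{\tau}{\sigma_k}\big(\Pi(x^k-\sigma_kg^k)-x^k\big)&\text{in SPG2}.\end{cases}$$

**Step 2.** Let $\phi_k=\max\{F(x^j)\mid \max(0,k-M+1)\le j\le k\}$ and set $\tau\leftarrow\sigma_k$.

**Step 2.1.** Until

$$F(x^k(\tau))\le\phi_k+\alpha\langle g^k,x^k(\tau)-x^k\rangle, \tag{3}$$

replace $\tau$ by a number in $[\beta\tau,\beta'\tau]$.

**Step 2.2.** Set $\tau_k=\tau$ and $x^{k+1}=x^k(\tau_k)$.

The variants coincide when $\Omega=\mathbb R^n$. With $s=x^{k+1}-x^k$ and $y=g^{k+1}-g^k$, the *spectral choice* of $\sigma_{k+1}$ is the projection of $\langle s,s\rangle/\langle s,y\rangle$ on $[\sigma_{min},\sigma_{max}]$, or $\sigma_{max}$ if $\langle s,y\rangle\le0$. Our positive results do not depend on this choice, and our counterexamples use it.

A *run* is an infinite sequence generated by the algorithm. Step 2.1 can cycle forever only if $F$ is not differentiable at $x^k$ and $\phi_k=F(x^k)$.

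We use two standard properties of projections (see, for instance, Ref. 12). First, by firm nonexpansiveness, every quotient $v=(x^k(\hat\tau)-x^k(\tau))/(\hat\tau-\tau)$ with $0\le\tau<\hat\tau\le\sigma_k$ satisfies

$$\|v\|^2\le-\langle g^k,v\rangle. \tag{4}$$

If $\Omega$ is a product, (4) holds in each block. Second, $\|\Pi(x-\tau g)-x\|$ is nondecreasing in $\tau$ and its quotient by $\tau$ is nonincreasing. Hence

$$\frac{\|x^k(\tau)-x^k\|}{\tau}\ \text{ is nonincreasing in }\tau\text{ and is at least }\ \frac{r_k}{\max\{1,\sigma_{max}\}}. \tag{5}$$

Put $d^k=(x^{k+1}-x^k)/\tau_k$. If iteration $k$ backtracks, let $\hat\tau_k\in(\tau_k,\tau_k/\beta]$ be the last rejected value, and define

$$\hat x^k=x^k(\hat\tau_k),\qquad e^k=\frac{\hat x^k-x^{k+1}}{\hat\tau_k-\tau_k},\qquad \ell_k=\frac{F(\hat x^k)-F(x^{k+1})}{\hat\tau_k-\tau_k}.$$

The first lemma is the classical argument of Ref. 3.

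**Lemma 2.1.** *In a bounded run, $\|x^{k+1}-x^k\|\to0$, and $F(x^k)$ and $\phi_k$ have a common limit.*

*Proof.* By (3) and (4),

$$F(x^{k+1})\le\phi_k-\frac{\alpha}{\sigma_{max}}\|x^{k+1}-x^k\|^2.$$

So $\phi_k$ decreases to a finite limit $F_\infty$. If $i_k\to\infty$ and $F(x^{i_k})\to F_\infty$, the inequality gives $\|x^{i_k}-x^{i_k-1}\|\to0$. Then $F(x^{i_k-1})\to F_\infty$ by uniform continuity. Start from an index $i_k\in[k+1,k+M]$ at which $\phi_{k+M}$ is attained, and repeat this argument $M$ times. $\square$

**Lemma 2.2.** *If iteration $k$ backtracks, then*

$$\phi_k-F(x^{k+1})\le\tau_k\left[\frac{1-\beta}{\beta}\big(\ell_k-\alpha\langle g^k,e^k\rangle\big)-\alpha\langle g^k,d^k\rangle\right].$$

*Proof.* The rejection of $\hat x^k$ and the acceptance of $x^{k+1}$ give

$$0\le\phi_k-F(x^{k+1})+\alpha\tau_k\langle g^k,d^k\rangle<(\hat\tau_k-\tau_k)\big(\ell_k-\alpha\langle g^k,e^k\rangle\big).$$

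The last factor is therefore positive, and $\hat\tau_k-\tau_k\le\tau_k(1-\beta)/\beta$. $\square$

Lemma 2.2 says that a step is short only if the margin $\phi_k-F(x^{k+1})$ is small. The next lemma rests on the observation that every unit of decrease is counted $M$ times in these margins.

**Lemma 2.3.** *Let a run converge to $x^*$, with $T_j=\sum_{k\ge j}\tau_k<\infty$. Let $\bar g$ satisfy $F(x)\ge F(x^*)+\langle\bar g,x-x^*\rangle-o(\|x-x^*\|)$. Suppose that, for constants $c$, $\Lambda$ and $\kappa<M$,*

$$\langle\bar g,x^j-x^*\rangle\ge(c-o(1))T_j, \tag{6}$$

$$\phi_k-F(x^{k+1})\le\tau_k\big(-\kappa\langle\bar g,d^k\rangle+\Lambda+o(1)\big). \tag{7}$$

*Then $(M-\kappa)c\le\Lambda$.*

*Proof.* We have $F(x^{k+1})\le\phi_{k+M}$ for all $k$, and $\phi_k\ge F(x^j)$ for $j\le k\le j+M-1$. Since $\phi_k\to F(x^*)$,

$$\sum_{k\ge j}\big(\phi_k-F(x^{k+1})\big)\ge\sum_{k\ge j}(\phi_k-\phi_{k+M})=\sum_{k=j}^{j+M-1}\big(\phi_k-F(x^*)\big)\ge M\big(F(x^j)-F(x^*)\big).$$

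Put $\Delta_j=\langle\bar g,x^j-x^*\rangle$. By (4), $\|x^j-x^*\|=O(T_j)$, so the right side is at least $M\Delta_j-o(T_j)$. By (7), the left side is at most $\kappa\Delta_j+(\Lambda+o(1))T_j$. Divide by $T_j$ and use (6). $\square$

## 3 Limit Points on Nonsmooth Problems

We say that $F$ is *approximately convex at $x^*$* if, for every $\eta>0$, all $x,y$ in some neighborhood of $x^*$ satisfy

$$F(y)\ge F(x)+\langle g,y-x\rangle-\eta\|y-x\|\quad\text{for all }g\in\partial F(x). \tag{8}$$

This holds everywhere for convex functions and, more generally, for the lower-$C^1$ functions of Ref. 13. Let $N_\Omega$ denote the normal cone, and put

$$G=\partial F(x^*),\qquad m=\operatorname{dist}(0,G+N_\Omega(x^*)),\qquad R=\tfrac12\operatorname{diam}G,\qquad L=\max_{g\in G}\|g\|.$$

So $m$ measures the lack of stationarity, and $R$ the lack of smoothness.

**Theorem 3.1.** *Let $x^*$ be a limit point of a bounded run of `SPG1`, and let $F$ be approximately convex at $x^*$. Then*

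$$(M-2\alpha)\,m^2\le\left(\frac{1-\beta}{\beta(1-\alpha)}+4\alpha\right)R^2. \tag{9}$$

*If $x^*$ is interior to $\Omega$, then also*

$$(1-\beta+\beta M)\,m^2\le(1-\beta)R^2+\alpha L^2. \tag{10}$$

*Proof.* Assume $m>0$. Let $\bar g+\bar n$, with $\bar g\in G$ and $\bar n\in N_\Omega(x^*)$, be the shortest vector of the closed convex set $G+N_\Omega(x^*)$. Then

$$\langle\bar g+\bar n,\,g+n\rangle\ge m^2\quad\text{for all }g\in G,\ n\in N_\Omega(x^*). \tag{11}$$

We first show that the whole run converges. By (11), the unit vector $-(\bar g+\bar n)/m$ is tangent to $\Omega$ at $x^*$, and the Clarke derivative along it is at most $-m$. Approximating it by a feasible direction, we obtain, for each small $\epsilon>0$, a point $y\in\Omega$ with

$$\|y-x^*\|=\epsilon,\qquad F(y)\le F(x^*)-m\epsilon/2.$$

Fix $\epsilon$ so small that (8) holds with $\eta=m/8$ within distance $3\epsilon$ of $x^*$. If $k$ is large and $\|x^k-y\|\le2\epsilon$, then (8) and Lemma 2.1 give

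$$\langle g^k,x^{k+1}-y\rangle\ge F(x^k)-F(y)-m\epsilon/4-o(1)\ge m\epsilon/5.$$

The variational inequality of the projection yields

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\tau_k\langle g^k,x^{k+1}-y\rangle\le\|x^k-y\|^2-2m\epsilon\tau_k/5.$$

So the run eventually stays within $2\epsilon$ of $y$, and $\sum\tau_k<\infty$. It follows that $x^k\to x^*$ and that all late iterations backtrack.

Now $-d^k\in g^k+N_\Omega(x^{k+1})$, so every cluster point of $-d^k$ lies in $G+N_\Omega(x^*)$. Using $\langle\bar n,x^j-x^*\rangle\le0$ and (11), we get

$$\langle\bar g,x^j-x^*\rangle\ge-\sum_{k\ge j}\tau_k\langle\bar g+\bar n,d^k\rangle\ge(m^2-o(1))T_j.$$

This is (6) with $c=m^2$. The hypothesis of Lemma 2.3 on $\bar g$ follows from (8).

By Lebourg's mean value theorem (Ref. 11), $\ell_k=\langle\hat g^k,e^k\rangle$, where $\hat g^k$ is a subgradient at a point between $x^{k+1}$ and $\hat x^k$. Both $g^k$ and $\hat g^k$ approach $G$. Thus, by (4),

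$$\ell_k-\alpha\langle g^k,e^k\rangle\le2R\|e^k\|-(1-\alpha)\|e^k\|^2+o(1)\le\frac{R^2}{1-\alpha}+o(1).$$

Also by (4), $2R\|d^k\|\le2R^2-\frac12\langle g^k,d^k\rangle$. Since $-\langle g^k,d^k\rangle\le-\langle\bar g,d^k\rangle+2R\|d^k\|+o(1)$, we obtain

$$-\langle g^k,d^k\rangle\le-2\langle\bar g,d^k\rangle+4R^2+o(1).$$

By Lemma 2.2, (7) holds with $\kappa=2\alpha$ and $\Lambda$ equal to the right side of (9). Lemma 2.3 gives (9).

If $x^*$ is interior, then $d^k=e^k=-g^k$ for large $k$, and

$$\ell_k=\tfrac14\|g^k-\hat g^k\|^2-\tfrac14\|g^k+\hat g^k\|^2\le R^2-m^2+o(1).$$

So (7) holds with $\kappa=0$ and $\Lambda=[(1-\beta)(R^2-m^2)+\alpha L^2]/\beta$. This gives (10). $\square$

For $C^1$ functions $R=0$, and (9) is the stationarity theorem of Ref. 2 for `SPG1`. For convex functions we obtain the following.

**Corollary 3.2.** *Let $F$ be convex. Suppose that $\{x\in\Omega\mid F(x)\le F(x^0)\}$ has finite diameter $D$, and that the subgradients on this set have norm at most $L_0$. Put*

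$$\gamma_M=\frac{L_0}{\sqrt{M-2\alpha}}\left(\frac{1-\beta}{\beta(1-\alpha)}+4\alpha\right)^{1/2}.$$

*Then every run of `SPG1` satisfies $\lim F(x^k)-\min_\Omega F\le\gamma_MD$. If $F(x)-\min_\Omega F\ge\gamma\operatorname{dist}(x,\operatorname{argmin}_\Omega F)$ on $\Omega$ for some $\gamma>\gamma_M$, then all its limit points are minimizers.*

*Proof.* Let $x^*$ be a limit point and $y$ the minimizer nearest to it. Then

$$F(x^*)-F(y)\le\langle\bar g+\bar n,x^*-y\rangle\le m\|x^*-y\|.$$

Since $R\le L_0$, (9) gives $m\le\gamma_M$. Both claims follow. $\square$

Piecewise linear convex functions on polytopes always admit some $\gamma>0$ (Ref. 14). For each of them, a sufficiently large finite memory therefore makes every run exact.

## 4 Global Convergence on the Localization Problem

Now $F$ is given by (2), with $x=(z,P,P_1,\dots,P_N,\theta)$ and $\Omega=\mathbb R\times\mathbb R^2\times K_1\times\dots\times K_N\times\mathbb R_+^N$. Put $w_i=P-P_i$ and $\mu_i=\lambda_i+\rho h_i$. Given subgradients $u_i$ of the norm at $w_i$, define $g$ by

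$$g_z=1-\sum_i\mu_i,\qquad g_P=\sum_i\mu_iu_i,\qquad g_{P_i}=-\mu_iu_i,\qquad g_{\theta_i}=\mu_i. \tag{12}$$

The algorithm uses (12), with $u_i=0$ when $w_i=0$. For any points $x$ and $x'$, with $g,\mu_i,u_i$ taken at $x$, direct expansion gives

$$F(x')-F(x)=\langle g,x'-x\rangle+\sum_i\mu_iE_i+\frac\rho2\|h(x')-h(x)\|^2, \tag{13}$$

where $E_i=\|w_i'\|-\|w_i\|-\langle u_i,w_i'-w_i\rangle$. We have $0\le E_i\le2\|w_i'-w_i\|$. Moreover, $E_i=O(\|x'-x\|^2)$ while $w_i$ stays away from zero.

If $\Pi(x-g)=x$, the slack components force $\mu\ge0$, and (13) shows that $x$ is a global minimizer. The level sets of $F$ in $\Omega$ are bounded, because for each $i$

$$F=\|w_i\|+\theta_i-h_i+\langle\lambda,h\rangle+\tfrac\rho2\|h\|^2.$$

At a kink with $\mu_i>0$, the gradient jumps by $2\sqrt2\,\mu_i$, while the slack variable provides a slope $\mu_i$. The ratio does not depend on the instance, and this is what allows a universal memory.

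**Theorem 4.1.** *Let $N\ge2$, and let the polygons be at mutual distance at least $\delta>0$. Assume that*

$$\rho\delta\ge1+\max_{i,j}(\lambda_i-\lambda_j),\qquad \beta M>1.05(1-\beta)+7\alpha. \tag{14}$$

*Apply to (2), from any $x^0\in\Omega$, either `SPG1`, or `SPG2` with $\sigma_k\le1/\rho$ at every iteration that backtracks. Then every line search is finite. The algorithm either stops at a global minimizer, or generates a bounded run with $r_k\to0$ whose limit points are all global minimizers.*

For $\alpha=10^{-4}$ and $\beta=0.1$, the second condition in (14) is $M\ge10$. If $\sigma_{min}\le1/\rho$, the condition on `SPG2` is enforced by restarting the iteration with $\sigma_k=1/\rho$ whenever a larger $\sigma_k$ is rejected. This costs one projection and discards no spectral step that passes (3).

*Proof.* Call $x\in\Omega$ a *convex kink* if $w_i=0$ and $\mu_i>0$ for some $i$. The polygons are disjoint, so this index is unique, and we label it $1$.

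*(i) Slope along a convex kink.* At a convex kink,

$$\theta_1>\mu_1/\rho\qquad\text{or}\qquad g_z\le-\mu_1. \tag{15}$$

Indeed, if $\rho z>\lambda_1$, then $\mu_1=\lambda_1+\rho(\theta_1-z)<\rho\theta_1$. Otherwise, $\mu_j\ge\lambda_j+\rho\delta-\lambda_1\ge1$ for every $j\ne1$, which gives the second alternative.

For a quotient $v$ as in (4), let $\chi(v)$ be the sum of $-\langle g^k_B,v_B\rangle$ over all blocks $B$ other than $P$ and $P_1$. Each term is nonnegative. Suppose that $\hat\tau\le1/\rho$ in `SPG1`, or $\sigma_k\le1/\rho$ in `SPG2`. Near a convex kink $x^*$, the first alternative of (15) then gives $v_{\theta_1}=-\mu_1(x^k)$. For the second alternative, note that $v_z=-g_z^k$ always. In either case,

$$\chi(v)\ge\mu_1(x^*)^2-o(1)\quad\text{as }x^k\to x^*, \tag{16}$$

with no error term if $x^k=x^*$.

*(ii) Line searches are finite.* Let $s=x^k(\tau)-x^k$, so that $\|s\|^2\le-\tau\langle g^k,s\rangle$. If $x^k$ is not a convex kink, (13) gives

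$$F(x^k+s)-F(x^k)\le\langle g^k,s\rangle+O(\|s\|^2).$$

At a convex kink, $u_1=0$ and $P_1$ does not move. By (16), for small $\tau$ the additional term is

$$\mu_1E_1=\tau\mu_1\|g_P^k\|\le\tfrac\tau2\big(\|g^k_P\|^2+\mu_1^2\big)\le-\tfrac12\langle g^k,s\rangle.$$

Since $\alpha<1/2$, (3) holds for small $\tau$ in both cases. From now on we consider a run. It stays in a level set, so it is bounded.

*(iii) Limit points that are not convex kinks.* Let $x^k\to y$ along a subsequence, where $y$ is such a point. For each $i$, either $w_i(y)\ne0$ or $\mu_i(y)\le0$. So (13) gives

$$F(x^k+s)-F(x^k)\le\langle g^k,s\rangle+o(\|s\|)\quad\text{as }s\to0$$

along the subsequence.

For iterations that do not backtrack, $\tau_k\ge\sigma_{min}$, and $r_k\to0$ by (5) and Lemma 2.1. For the others, take $s=\hat x^k-x^k$, which tends to zero by (5). Rejection implies $-(1-\alpha)\langle g^k,s\rangle\le o(\|s\|)$. Then (4) gives $\|s\|/\hat\tau_k\to0$, and again $r_k\to0$.

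Passing to a subsequence on which the $u_i$ converge, we find $\Pi(y-g)=y$ for a vector $g$ of the form (12). So $y$ is a global minimizer.

*(iv) No limit point is a convex kink.* Suppose that $x^*$ is one, and put $\mu=\mu_1(x^*)$. Below, $o(1)$ denotes a quantity that is small when $k$ is large and $x^k$ is close to $x^*$.

By (15), the $\theta_1$ component or the $z$ component of $\Pi(x-g)-x$ is bounded away from zero near $x^*$. By (iii), every limit point near $x^*$ therefore has $w_1=0$. Also, $\tau_k=o(1)$ by (5) and Lemma 2.1. So the iteration backtracks, and (16) applies to $v=d^k$ and $v=e^k$. Write

$$\omega(v)=\chi(v)-\mu^2\ge-o(1).$$

Define $b$ by $\mu b=\sum_{j\ne1}\mu_ju_j$, evaluated at $x^*$. Put $t=\|b\|$ and $u=u_1(x^k)$. The block $P$ is unconstrained, and (4) holds in the block $P_1$. Hence

$$v_P=-\mu(b+u)+o(1),\qquad \|v_{P_1}-\mu u/2\|\le\mu/2+o(1). \tag{17}$$

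Set $c=\mu^2\big(1+(t^2-t)/3\big)\ge11\mu^2/12$. The polynomials $17t^2-7t+1$ and $4t^2-13t+12$ are positive, which means that

$$\mu^2(1-t^2/2)\le1.05\,c,\qquad \mu^2\big((1+t)^2+2\big)\le7c. \tag{18}$$

We need three estimates. First, by (17) and (18),

$$-\langle g^k,v\rangle\le\mu^2\|b+u\|^2+\mu^2+\chi(v)+o(1)\le7c+\omega(v)+o(1). \tag{19}$$

Second, apply (13) from $x^{k+1}$ to $\hat x^k$, and use the triangle inequality for $w_1$:

$$\begin{aligned}\ell_k&\le\mu\|e^k_P-e^k_{P_1}\|+\mu\langle b,e^k_P\rangle-\chi(e^k)+o(1)\\&\le\mu^2\big(\|b+u\|-\langle b,b+u\rangle\big)-\omega(e^k)+o(1).\end{aligned}$$

Since $\|b+u\|\le(1+\|b+u\|^2)/2$, the expression in parentheses is at most $(1+\|u\|^2-t^2)/2\le1-t^2/2$. Thus

$$\ell_k\le1.05\,c-\omega(e^k)+o(1). \tag{20}$$

Third, let $\bar g$ be the vector (12) at $x^*$ with $u_1=\bar u$, where $\bar u=-2b/3$ if $t\le3/2$ and $\bar u=0$ otherwise. Then

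$$-\langle\bar g,d^k\rangle=\mu^2\langle b+\bar u,b+u\rangle+\mu\langle\bar u,d^k_{P_1}\rangle+\chi(d^k)+o(1).$$

If $t\le3/2$, the first two terms add up to $\mu^2t^2/3-\frac23\mu\langle b,d^k_{P_1}-\mu u/2\rangle$. Otherwise they add up to at least $\mu^2(t^2-t)$. By (17), in both cases,

$$-\langle\bar g,d^k\rangle\ge c+\omega(d^k)-o(1). \tag{21}$$

We now show that $x^k\to x^*$. By (21), there is $c'>0$ such that

$$\langle\bar g,x^k-x^{k+1}\rangle\ge c'\|x^{k+1}-x^k\|$$

for all large $k$ with $x^k$ in a fixed neighborhood of $x^*$. Suppose that the run does not converge, and take any small $\epsilon>0$. Follow the run from iterates tending to $x^*$ until it first reaches distance $\epsilon$ from $x^*$. The steps tend to zero, so we obtain a limit point $y$ with

$$\|y-x^*\|=\epsilon,\qquad\langle\bar g,y-x^*\rangle\le-c'\epsilon.$$

Both $y$ and $x^*$ have $w_1=0$, so (13) gives $F(y)\le F(x^*)-c'\epsilon+O(\epsilon^2)$. For small $\epsilon$, this contradicts Lemma 2.1.

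Thus $x^k\to x^*$, and (21) gives $\sum\tau_k<\infty$ and (6). The hypothesis of Lemma 2.3 on $\bar g$ follows from (13), since $\mu>0$. By (19)–(21),

$$\ell_k-\alpha\langle g^k,e^k\rangle\le(1.05+7\alpha)c+o(1),\qquad-\alpha\langle g^k,d^k\rangle\le6\alpha c-\alpha\langle\bar g,d^k\rangle+o(1).$$

Lemmas 2.2 and 2.3, with $\kappa=\alpha$, now yield

$$M-\alpha\le\frac{1-\beta}{\beta}(1.05+7\alpha)+6\alpha.$$

This is $\beta M\le1.05(1-\beta)+7\alpha$, contrary to (14).

So (iii) applies to every convergent subsequence, which completes the proof. $\square$

We return to `ALSPG`, and let $k$ count outer iterations. The subproblem with data $\lambda^k,\rho_k$ is solved until $\|\Pi(x^k-g^k)-x^k\|\le\varepsilon_k$, and the estimates $\lambda^k$ are kept bounded. The penalty parameter is multiplied by ten unless

$$\|h(x^k)\|_\infty\le\max\{0.1\|h(x^{k-1})\|_\infty,\eta_k\}.$$

The positive tolerances $\varepsilon_k$ and $\eta_k$ tend to zero.

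**Corollary 4.2.** *If the hypotheses of Theorem 4.1 hold for every subproblem, then `ALSPG` is well defined and each of its limit points solves (1).*

*Proof.* The inner loops terminate by Theorem 4.1. Their stopping test gives $|1-\sum_i\mu_i^k|\le\varepsilon_k$ and $\mu_i^k\ge-\varepsilon_k$, so $\mu^k$ is bounded. If $\rho_k\to\infty$, then $h(x^k)=(\mu^k-\lambda^k)/\rho_k\to0$. Otherwise $h(x^k)\to0$ by the penalty rule.

At a limit point $x^*$, take limits of the $\mu^k$ and $u_i^k$ along a subsequence. We obtain $h(x^*)=0$, $\mu\ge0$ and $\Pi(x^*-g)=x^*$, with $g$ as in (12). The $h_i$ are convex, so every feasible $x$ satisfies

$$z-z^*=z-z^*+\langle\mu,h(x)-h(x^*)\rangle\ge\langle g,x-x^*\rangle\ge0.\qquad\square$$

## 5 Failure with a Short Memory

The examples use the spectral choice of $\sigma_k$, a fixed $\sigma_0$, and the freedom that Step 2.1 leaves in the reduction factors. They all come from one construction.

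**Lemma 5.1.** *Let $W$ be a matrix and $\bar g$ a vector with $WW^T=aI$, $W\bar g=0$ and $\|\bar g\|^2=c$, where $a,c>0$. Let $\bar x\in S\subset\Omega$ with $W\bar x=0$. Suppose that the following hold as $x\to\bar x$ in $S$ with $w=Wx\ne0$, uniformly over trial points $x'=x(\tau)$ with $0<\tau\le\sigma\le\sigma_0$:*

*(a) $g=\bar g+W^Tw/\|w\|+o(1)$, $\ x'\in S$, and $x'=x-\tau(g+o(1))$;*

*(b) $F(x')-F(x)\ge\langle\bar g,x'-x\rangle+\|Wx'\|-\|w\|-o(1)\tau$, with equality up to $o(1)\tau$ if also $\tau\to0$.*

*Assume that*

$$\alpha(a+c)<c,\qquad\beta Mc<(1-\beta)(a-c)+\alpha(a+c). \tag{22}$$

*Let $V$ be a neighborhood of $\bar x$. Then, for every $x^0\in S$ close enough to $\bar x$ with $Wx^0\ne0$, there are admissible reduction factors for which the run stays in $V$, has $Wx^k\ne0$ for all $k$, and converges to a point with $Wx=0$.*

*Proof.* For $q\in(0,1]$, put $c_q=c+a(1-q)/(1+q)$. The second inequality in (22) is the case $q=1$ of

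$$\frac{a-c+\alpha(a+c)}{\beta}-\frac{2a}{1+q}>c_q\sum_{i=1}^{M-1}q^{-i}. \tag{23}$$

Fix $q<1$ satisfying (23). We shrink $V$ so that the terms $o(1)$ below are small. We show by induction that the steps $\tau_k=(1+q)\|w^k\|/a$ can be realized, where $w^k=Wx^k$.

With these steps, (a) and (b) give

$$w^{k+1}=-qw^k+o(1)\|w^k\|,\qquad F(x^{k+1})-F(x^k)=-(c_q+o(1))\tau_k.$$

So the steps decrease geometrically, and the total displacement is $O(\|w^0\|)$. The run therefore remains in $V$ and converges. Also, for every trial step,

$$\langle g^k,x^k(\tau)-x^k\rangle=-(a+c+o(1))\tau.$$

Since $c_q>\alpha(a+c)$, the step $\tau_k$ passes (3).

The function values decrease, so

$$\phi_k-F(x^k)\le\Big(c_q\sum_{i=1}^{M-1}q^{-i}+o(1)\Big)\tau_k.$$

On the other hand, (a) and (b) give

$$F(x^k(\tau))-F(x^k)-\alpha\langle g^k,x^k(\tau)-x^k\rangle\ge\big(a-c+\alpha(a+c)-o(1)\big)\tau-\frac{2a\tau_k}{1+q}.$$

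By (23), every $\tau\in[\tau_k/\beta,\sigma_k]$ is rejected. Every sufficiently small positive number is a product of factors from $[\beta,\beta']$. Step 2.1 can therefore descend from $\sigma_k$ to $\tau_k/\beta$, and then to $\tau_k$.

Finally, $g^{k+1}-g^k=-2W^Tw^k/\|w^k\|+o(1)$. Hence $\langle s,y\rangle=(2a+o(1))\tau_k$, while $\langle s,s\rangle=O(\tau_k^2)$. The spectral choice is thus $\sigma_{k+1}=\sigma_{min}\le\sigma_0$, which closes the induction. $\square$

**Theorem 5.2.** *Let $m,R>0$ and $L^2=R^2+m^2$. Suppose that $\alpha L^2<m^2$ and that (10) holds strictly. Then some run on $F(x)=R|x_1|+m|x_2|$, with $\Omega=\mathbb R^2$, converges to a point at which the quantities of Section 3 are $m$, $R$ and $L$. In particular, (10) is sharp whenever $\alpha M<1-\beta$.*

*Proof.* Apply Lemma 5.1 with $S=\mathbb R^2$, $\bar x=(0,1)$, $W=(R,0)$ and $\bar g=(0,m)$. Then $a=R^2$ and $c=m^2$, and (22) is our hypothesis. At the limit, $\partial F=[-R,R]\times\{m\}$.

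Equality in (10) means $(2-2\beta+\beta M)m^2=(1-\beta+\alpha)L^2$. This implies $\alpha L^2<m^2$ when $\alpha M<1-\beta$, so equality can be approached. $\square$

**Theorem 5.3.** *Consider (2) with any $\rho>0$. Suppose that the interiors of $K_1,\dots,K_p$ contain a common closed disc with center $\bar P$ and radius $\sigma_0$, that $\lambda_1=\dots=\lambda_p$, and that*

$$\alpha(p+2)<1,\qquad\beta M<p(1-\beta)+\alpha(p+2).$$

*Choose $\bar P_j\in K_j\setminus\{\bar P\}$ for $j>p$, and $\bar P_i=\bar P$ for $i\le p$. Given $\bar z$, complete the point $\bar x$ with the slacks for which $\mu_i=1/p$ for $i\le p$ and $\mu_j=0$ for $j>p$.*

*Let $\bar z$ be sufficiently large, and let $x^0\in\Omega$ be sufficiently close to $\bar x$, with*

$$P_1=\dots=P_p\ne P,\qquad\theta_1=\dots=\theta_p.$$

*Then both `SPG1` and `SPG2` have a run from $x^0$ that converges to a nonoptimal point near $\bar x$. Along this run, $F$ is differentiable and $r_k$ is bounded away from zero.*

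*Proof.* Take $\bar z$ so large that all slacks of $\bar x$ exceed $\sigma_0$. Let $S$ be the subset of $\Omega$ where $P_1=\dots=P_p$ and $\theta_1=\dots=\theta_p$. Put $Wx=P-\frac1p\sum_{i\le p}P_i$. Let $\bar g$ have entries $1/p$ in the positions $\theta_1,\dots,\theta_p$ and zeros elsewhere. Then $a=1+1/p$ and $c=1/p$, and (22) is our hypothesis.

The first assertion in (a) follows from (12). Near $\bar x$, the projection does not act on the blocks with $i\le p$, so $S$ is preserved. The blocks with $j>p$ have gradient $o(1)$, so they move by $o(1)\tau$, by (4). This proves (a).

In (13), the terms $\mu_jE_j$ with $j>p$ are $o(1)\tau$. The last term is nonnegative and $O(\tau^2)$. This proves (b), and Lemma 5.1 applies.

Near $\bar x$ we have $r_k\ge\min\{\theta_1,\mu_1\}\ge1/(2p)$ or $r_k\ge\sigma_0$. Also, $F$ can be decreased there by lowering $\theta_1$, so the limit is not optimal. $\square$

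For $p=1$ and polygons with nonempty interiors, these starting points contain an open set. Moreover, $F(\bar x)=\bar z+O(1)$ can be arbitrarily large, while $|h_i(\bar x)|\le(1+|\lambda_i|)/\rho$. The method can thus stall at a nearly feasible point with an arbitrarily bad objective value.

Take $\alpha=10^{-4}$ and $\beta=0.1$. For $p=1$, Theorem 5.3 applies when $M\le9$. It also applies when $\sigma_0\le1/\rho$ and the polygons satisfy the separation condition in (14). So the threshold $M\ge10$ of Theorem 4.1 is exact. For $p=6$, it applies to the value $M=50$ used in Ref. 1.

## 6 Final Remarks

The memory of the nonmonotone line search is usually seen as a way to let spectral steps through. It also protects against convex kinks, at the rate $M^{-1/2}$ of Theorem 3.1. In the slack formulation of the localization problem with disjoint polygons, under the hypotheses of Theorem 4.1 and with the usual constants, ten remembered values give exact convergence and nine do not. Ten happens to be the value used in the experiments of Ref. 2.

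Our results are asymptotic and give no iteration bounds. The failures are worst cases over the reduction factors allowed in Step 2.1, so a particular interpolation rule may need less memory. We have not run numerical experiments, and we do not claim to explain the stops for lack of progress reported in Ref. 1.

Two questions remain open. The first is whether a fixed memory suffices for `SPG2` on disjoint polygons without the condition $\sigma_k\le1/\rho$ on iterations that backtrack. The second is whether a memory proportional to the largest number of overlapping polygons suffices in general.
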